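# Sharp limits of variable splitting for ℓ₁-constrained nonconvex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much variable splitting can improve the direct semidefinite programming (SDP) bound for ℓ₁-constrained principal component analysis with a positive semidefinite objective. For the doubly nonnegative relaxation, the supremum of the improvement factor over all dimensions and sparsity levels is exactly $4/3$. When the complementarity constraints of Xia, Gong and Han are added, the largest factor is of order $\min\{\sqrt k,\sqrt{n/k}\}$, uniformly in the dimension $n$ and the integer sparsity level $1\le k\le n$. This order is attained by explicit instances on which the strengthened bound is exact. For indefinite objectives over the ℓ₁ unit ball, we show that complementarity can gain a factor of order at least $n^{2/5}$.

**Keywords.** Semidefinite programming, doubly nonnegative relaxation, complementarity, sparse principal component analysis.

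**Mathematics Subject Classification.** 90C20, 90C22.

## 1. Introduction

Let $Q$ be a symmetric matrix of order $n$, and let $k$ be an integer with $1\le k\le n$. The sparse principal component problem $\mathrm{PCA}(Q)$ maximizes $x^TQx$ over unit vectors with at most $k$ nonzero entries. Its ℓ₁ relaxation is

$$\mathrm{QPL2L1}(Q):\quad \max\{x^TQx:\ \|x\|_2=1,\ \|x\|_1^2\le k\}.$$

The standard tractable bound for both problems is the direct relaxation of d'Aspremont *et al.* [5], whose dual was studied by Luss and Teboulle [9]:

$$\mathrm{SDP}(Q):\quad \max\{Q\bullet X:\ \operatorname{tr}X=1,\ e^T|X|e\le k,\ X\succeq0\}.$$

Another approach splits $x$ into two nonnegative parts. Put $A=[I\ \ {-I}]$ and $\widetilde Q=A^TQA$, write $x=\sqrt k\,Ay$ with $y\ge0$, and replace $yy^T$ by a matrix $Y$. This gives the doubly nonnegative relaxation of Xia [12]:

$$\mathrm{DNN}(Q):\quad \max\{k\widetilde Q\bullet Y:\ kA^TA\bullet Y=1,\ e^TYe=1,\ Y\succeq0,\ Y\ge0\}.$$

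Xia, Gong and Han [13] also used the fact that the positive and negative parts of $x$ have disjoint supports. Their relaxation, denoted there by $\mathrm{DNN}^{\mathrm{new}\le}_{\mathrm{L2L1}}$, is

$$\begin{aligned}\mathrm{CDNN}(Q):\quad \max\ &k\widetilde Q\bullet Y\\ \text{s.t. }&kA^TA\bullet Y=1,\quad e^TYe\le1,\quad Y\succeq0,\quad Y\ge0,\\ &Y_{i,n+i}=0,\quad i=1,\dots,n.\end{aligned}$$

Theorem 3.2 of [12] asserts that $\mathrm{SDP}(Q)$ and $\mathrm{DNN}(Q)$ have the same value. A numerical example in [13], with $n=6$ and $k=3$, shows that this is incorrect: the three bounds are approximately $6.3104$, $6.0964$ and $5.9962$. Whether $\mathrm{CDNN}(Q)$ is always at least as tight as $\mathrm{DNN}(Q)$ was left open there. Kim, Tawarmalani and Richard [6] developed other lifted relaxations for sparse PCA and reported large gains in experiments. To our knowledge, the worst-case ratios between the three bounds above have not been determined.

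In this paper, we determine them for $Q\succeq0$. This is the case of covariance matrices. Some normalization is needed in any event, since adding a multiple of $I$ to $Q$ shifts all values equally. Our results are as follows.

- The ratio of $\mathrm{SDP}(Q)$ to $\mathrm{DNN}(Q)$ is at most $4/3$, and no smaller constant works for all $n$ and $k$ (Theorem 2.3). This is the sharp replacement for Theorem 3.2 of [12] when $Q\succeq0$.
- For every $n$ and $k$, the largest ratio of $\mathrm{SDP}(Q)$ to $\mathrm{CDNN}(Q)$ lies between $g/18$ and $3g/2$, where $g=\min\{\sqrt k,\sqrt{n/k}\}$ (Theorem 2.4). Thus $n$ linear equations raise the possible gain from a constant to order $n^{1/4}$.
- Suppose that $Q$ also has unit diagonal and rank at most $m$, and that $n/m$ is large. Then $\mathrm{CDNN}(Q)$ can remain bounded up to sparsity of order $m^{2/3}$, and no further (Theorem 2.6).

We also consider the problem over the ℓ₁ unit ball with indefinite $Q$. There complementarity can gain a factor of order at least $n^{2/5}$ (Theorem 3.1), but we have no matching upper bound.

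Section 2 treats $\mathrm{QPL2L1}(Q)$, Section 3 treats the ℓ₁ unit ball, and Section 4 concludes.

We write $v(\cdot)$ for an optimal value, $e$ for the all-ones vector, $e_i$ for a coordinate vector, and $J=ee^T$. The order $\succeq$ is the semidefinite order, while $\ge$ and $|\cdot|$ are entrywise. The symbols $\bullet$, $\circ$ and $\otimes$ denote the trace inner product, the entrywise product and the Kronecker product. We often use the Schur product theorem: $X\circ Y\succeq0$ whenever $X,Y\succeq0$.

## 2. Variable-splitting relaxations of QPL2L1(Q)

We begin by writing the relaxations in common variables. We then compare them, first without and then with complementarity.

### 2.1. A common form of the relaxations

Define

$$\mathcal K=\{(X,Z):\ X\succeq0,\ Z\succeq0,\ |X|\le Z\}.$$

Here $X$ stands for $xx^T$ and $Z$ for $|x||x|^T$. Put $B=[I\ \ I]$, so that $AA^T=BB^T=2I$ and $AB^T=0$.

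**Lemma 2.1.** *For every symmetric $Q$,*

$$v(\mathrm{DNN}(Q))=\max\{Q\bullet X:\ (X,Z)\in\mathcal K,\ \operatorname{tr}X=1,\ e^TZe\le k\},\tag{2.1}$$

$$v(\mathrm{CDNN}(Q))=\max\{Q\bullet X:\ (X,Z)\in\mathcal K,\ \operatorname{tr}X=\operatorname{tr}Z=1,\ e^TZe\le k\}.\tag{2.2}$$

*Proof.* Given $Y\succeq0$ with $Y\ge0$, set $X=kAYA^T$ and $Z=kBYB^T$. Since $|A|=B$, we have $(X,Z)\in\mathcal K$. Moreover,

$$Q\bullet X=k\widetilde Q\bullet Y,\qquad \operatorname{tr}X=kA^TA\bullet Y,$$

$$e^TZe=k\,e^TYe,\qquad \operatorname{tr}(Z-X)=4k\sum_iY_{i,n+i}.$$

Every pair in $\mathcal K$ arises in this way from the doubly nonnegative matrix

$$Y=\frac{A^TXA+B^TZB}{4k}=\frac1{4k}\begin{bmatrix}Z+X&Z-X\\Z-X&Z+X\end{bmatrix}.$$

This proves (2.2), and it proves (2.1) with the constraint $e^TZe=k$. That equality can be relaxed, because increasing $Z_{11}$ preserves membership in $\mathcal K$. □

Consequently,

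$$v(\mathrm{PCA}(Q))\le v(\mathrm{QPL2L1}(Q))\le v(\mathrm{CDNN}(Q))\le v(\mathrm{DNN}(Q))\le v(\mathrm{SDP}(Q)).\tag{2.3}$$

The third inequality answers the question in [13]. When $Q\succeq0$, the normalizing equalities can also be relaxed.

**Lemma 2.2.** *Let $Q\succeq0$.*

(a) *If $X\succeq0$, $\operatorname{tr}X\le1$ and $e^T|X|e\le k$, then $Q\bullet X\le v(\mathrm{SDP}(Q))$.*

(b) *If $(X,Z)\in\mathcal K$, $\operatorname{tr}Z\le1$ and $e^TZe\le k$, then $Q\bullet X\le v(\mathrm{CDNN}(Q))$.*

(c) *If $\|x\|_2\le1$ and $\|x\|_1^2\le k$, then $x^TQx\le v(\mathrm{QPL2L1}(Q))$.*

*Proof.* Let $Q_{ll}$ be a largest diagonal entry, and put $E=ke_le_l^T$. Since $|Q_{ij}|\le Q_{ll}$, the condition $e^T|X|e\le k$ implies $Q\bullet X\le Q\bullet E$. As $\operatorname{tr}E\ge1$, some convex combination of $X$ and $E$ has trace one. This gives (a).

For (b), first raise each $X_{ii}$ to $Z_{ii}$. The pair stays in $\mathcal K$ and the objective does not decrease. Then take a convex combination with $(E,E)$ and use (2.2).

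In (c), the convex function $x^TQx$ attains its maximum at an extreme point of the given set. An extreme point with $\|x\|_2<1$ would be a vertex of the ℓ₁ ball of radius $\sqrt k$. This is impossible, since those vertices have Euclidean norm $\sqrt k\ge1$. □

### 2.2. The gain without complementarity

The dual of $\mathrm{DNN}(Q)$, which is the form used in [12], is

$$\inf\{\mu+\lambda:\ k\widetilde Q-\mu kA^TA-\lambda J+S\preceq0,\ S=S^T\ge0\}.\tag{2.4}$$

It is strictly feasible: take $\mu=0$, $S=\lambda(J-I/2)$ and $\lambda$ large. Hence its value is $v(\mathrm{DNN}(Q))$.

The proof of Theorem 3.2 in [12] fails where it infers $u^TMw\le0$ from $M\preceq0$ for distinct vectors $u,w$. The next result shows how much of the conclusion survives.

**Theorem 2.3.** *For every $Q\succeq0$,*

$$v(\mathrm{SDP}(Q))\le\tfrac43\,v(\mathrm{DNN}(Q)).$$

*No smaller constant is valid for all $n$ and $k$.*

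*Proof.* Let $(\mu,\lambda,S)$ be feasible for (2.4), and put

$$s=\frac\lambda k,\qquad U=-\frac{ASA^T}{4k},\qquad N=\frac{BSB^T}{4k}.$$

Apply the congruences by $A$ and by $B$ to the matrix inequality in (2.4). Together with $S\ge0$, they give

$$Q\preceq\mu I+U,\qquad |U|\le N,\qquad N\preceq sJ.$$

In particular $s\ge0$, and by increasing $\lambda$ arbitrarily little we may assume $s>0$. It suffices to show that $v(\mathrm{SDP}(Q))\le\frac43(\mu+\lambda)$.

If $\mu<0$, then $Q_{ii}\le\mu+s$ gives

$$0\le v(\mathrm{SDP}(Q))\le k\max_iQ_{ii}\le k(\mu+s)\le\mu+\lambda .$$

Suppose now that $\mu\ge0$. The matrix $C=J-N/s$ is positive semidefinite with $C_{ii}\le1$, so $|C_{ij}|\le1$. Put $L=J+C/3$. Two applications of the Schur product theorem yield

$$Q\preceq Q\circ L\preceq(\mu I+U)\circ L\preceq\tfrac43\mu I+U\circ L.$$

The entries of the last term satisfy

$$|U_{ij}L_{ij}|\le s(1-C_{ij})\Big(1+\frac{C_{ij}}3\Big)=s\Big(\frac43-\frac{(1+C_{ij})^2}3\Big)\le\frac43s.$$

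Thus $Q\bullet X\le\frac43(\mu+ks)$ for every $X$ feasible for $\mathrm{SDP}(Q)$, as required.

For sharpness, let $h\ge2$ be a power of two and let $H$ be a Hadamard matrix of order $h^2$. Take $n=2h^2$, $k=h+1$ and

$$Q=\begin{bmatrix}I&H/h\\H^T/h&I\end{bmatrix}.$$

Then $Q^2=2Q$, so the eigenvalues of $Q$ are $0$ and $2$. The matrix $X=Q/n$ is feasible for $\mathrm{SDP}(Q)$ and has value $2$. Hence $v(\mathrm{SDP}(Q))=2$.

Let $(X,Z)$ be feasible for (2.1), and let $\zeta$ be the sum of the entries in the upper right block of $Z$. With $w=(e^T,-e^T)^T$, we have $0\le w^TZw=e^TZe-4\zeta$, so $\zeta\le k/4$. Therefore

$$Q\bullet X\le1+\frac{2\zeta}h\le\frac32+\frac1{2h}.$$

Letting $h\to\infty$ shows that $4/3$ cannot be lowered. □

For $h=2$, this is a counterexample to Theorem 3.2 of [12] that needs no numerical computation. Here $n=8$ and $k=3$, and the two values are $2$ and at most $7/4$.

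### 2.3. The gain with complementarity

The only difference between (2.1) and (2.2) is the equation $\operatorname{tr}Z=1$. Our main result measures its effect.

**Theorem 2.4.** *Let $1\le k\le n$ be integers and let $g=\min\{\sqrt k,\sqrt{n/k}\}$.*

(i) *Every $Q\succeq0$ of order $n$ satisfies*

$$v(\mathrm{SDP}(Q))\le\sqrt{n/k}\;v(\mathrm{CDNN}(Q)),\tag{2.5}$$

$$v(\mathrm{SDP}(Q))\le\tfrac32\sqrt k\;v(\mathrm{QPL2L1}(Q)).\tag{2.6}$$

*In particular, $v(\mathrm{SDP}(Q))\le\frac32g\,v(\mathrm{CDNN}(Q))$.*

(ii) *There is an explicit rational $Q\succeq0$ of order $n$ with $v(\mathrm{PCA}(Q))=v(\mathrm{CDNN}(Q))>0$ and*

$$v(\mathrm{SDP}(Q))\ge\frac g{18}\,v(\mathrm{CDNN}(Q)),\qquad v(\mathrm{DNN}(Q))\ge\frac g{24}\,v(\mathrm{CDNN}(Q)).$$

For (ii), we need a matrix with many large eigenvalues whose entrywise absolute value is dominated by a matrix with only one large eigenvalue. We take a multiple of a spectral projector of the classical affine polar graph $VO_4^-(q)$; see [3]. The calculation of its spectrum is standard, and we include it for completeness.

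**Lemma 2.5.** *Let $q\ge2$ be a power of two and let $m=(q-1)(q^2+1)<q^3$. There are explicit rational symmetric matrices $G,M$ of order $q^4$ such that $G\succeq0$ has unit diagonal and rank $m$, and*

$$G\bullet G=q^8/m,\qquad |G|e\le2q^2e,\qquad |G|\le M,\qquad M\preceq2I+\frac2{q^2}J.\tag{2.7}$$

*Proof.* On $V=\mathbb F_q\times\mathbb F_q\times\mathbb F_{q^2}$, consider the quadratic form

$$f(x_1,x_2,z)=x_1x_2+z^{q+1}$$

and its nondegenerate bilinear form $\beta(x,y)=f(x+y)+f(x)+f(y)$. Let $\psi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Define

$$T=\{t\in V\setminus\{0\}:\ f(t)=0\},\qquad \sigma(x)=\sum_{t\in T}\psi(\beta(t,x)).$$

The map $z\mapsto z^{q+1}$ takes each nonzero value in $\mathbb F_q$ exactly $q+1$ times. Hence, for $c\in\mathbb F_q\setminus\{0\}$,

$$\sum_{t\in V}\psi(cf(t))=q\,\big(1-(q+1)\big)=-q^2.$$

Also $cf(t)+\beta(t,x)=cf(t+x/c)+f(x)/c$. Writing the indicator of $f(t)=0$ as $q^{-1}\sum_c\psi(cf(t))$, we obtain

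$$1+\sigma(x)=q^3\,\mathbf 1_{x=0}-q\sum_{c\ne0}\psi(f(x)/c).$$

Therefore $|T|=\sigma(0)=m$, while $\sigma(x)=-(q^2-q+1)$ for $x\in T$, and $\sigma(x)=q-1$ for all other $x$.

The vectors $\chi_t=(\psi(\beta(t,x)))_{x\in V}$ are orthogonal and have squared norm $q^4$, and $\chi_0=e$. Put

$$G=\frac1m\sum_{t\in T}\chi_t\chi_t^T,\qquad\text{so that}\qquad G_{xy}=\frac{\sigma(x+y)}m.$$

Then $G\succeq0$ has unit diagonal and rank $m$, with $G\bullet G=q^8/m$ and $Ge=0$. The negative entries in each row sum to $-(q^2-q+1)$. Since $Ge=0$, it follows that $|G|e=2(q^2-q+1)e\le2q^2e$.

Let $W_{xy}=1$ if $x+y\in T$, and $W_{xy}=0$ otherwise. Put

$$M=I+\frac Wq+\frac J{q^2}.$$

The inequalities $(q-1)/m\le1/q^2$ and $(q^2-q+1)/m\le(q+1)/q^2$ give $|G|\le M$. Finally, $W\chi_t=\sigma(t)\chi_t$, so

$$W\preceq(q-1)I+\frac m{q^4}J\preceq qI+\frac1qJ.$$

This proves the last inequality in (2.7). □

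*Proof of Theorem 2.4.* Let $X$ be feasible for $\mathrm{SDP}(Q)$. Put $u_i=\sqrt{X_{ii}}$ and define

$$Z_{ij}=\frac{X_{ij}^2}{2u_iu_j}+\frac k{2n}u_iu_j,$$

with $Z_{ij}=0$ when $u_iu_j=0$. The first term is a diagonal rescaling of $X\circ X$, so $Z\succeq0$. The arithmetic–geometric mean inequality gives $Z\ge\sqrt{k/n}\,|X|$. Since $|X_{ij}|\le u_iu_j$ and $(e^Tu)^2\le n$,

$$\operatorname{tr}Z=\frac12+\frac k{2n}\le1,\qquad e^TZe\le\frac12e^T|X|e+\frac k2\le k.$$

Lemma 2.2(b), applied to $(\sqrt{k/n}\,X,Z)$, proves (2.5).

For (2.6) we argue column by column, in the spirit of the algorithm in [4]. Order the indices so that $X_{11}\ge\dots\ge X_{nn}$, and put

$$y^i=X_{ii}e_i+2\sum_{j>i}X_{ij}e_j,\qquad r_i=\|y^i\|_1,\qquad c_i=\frac{r_i}{\sqrt k}+\frac{\sqrt k}2X_{ii}.$$

Then $Q\bullet X=\sum_ie_i^TQy^i$ and $\sum_ir_i\le k$. The ordering gives $\|y^i\|_\infty\le2X_{ii}$, whence

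$$\|y^i\|_2\le\sqrt{2X_{ii}r_i}\le c_i,\qquad \|y^i\|_1\le\sqrt k\,c_i.$$

Write $\nu=v(\mathrm{QPL2L1}(Q))$. By Lemma 2.2(c), $(y^i)^TQy^i\le c_i^2\nu$ and $Q_{ii}\le\nu$. The Cauchy–Schwarz inequality for $Q$ gives $e_i^TQy^i\le c_i\nu$. Since $\sum_ic_i\le\frac32\sqrt k$, (2.6) follows. Together with (2.3), this proves (i).

We turn to (ii). If $g<\sqrt5$, take $Q=I$, for which all the values equal one. Otherwise, let $q\ge2$ be the largest power of two not exceeding $2g/\sqrt5$. Then $q>g/\sqrt5$ and $q^2\le k$. Put

$$b=\lfloor k/q^2\rfloor,\qquad \tau=\frac k{bq^2}\in[1,2).$$

With subscripts on $I$ and $J$ indicating their orders, define

$$Q_1=G\otimes\frac{J_b}b,\qquad Q_2=2I_k+\frac{2\tau}kJ_k.$$

The sum of the orders of $Q_1$ and $Q_2$ is

$$bq^4+k\le k(q^2+1)\le\tfrac54kq^2\le kg^2\le n.$$

Let $Q$ be the block diagonal matrix of order $n$ with blocks $Q_1$, $Q_2$ and zero. Then $Q\succeq0$.

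By (2.7), the matrix $M_1=M\otimes J_b/b$ satisfies

$$|Q_1|\le M_1,\qquad M_1\preceq2I+\frac{2\tau}kJ.$$

Let $(X,Z)$ be feasible for (2.2), and let $Z_1,Z_2$ be the first two diagonal blocks of $Z$. Using both $Z\ge|X|$ and $Z\succeq0$, we get

$$Q\bullet X\le M_1\bullet Z_1+Q_2\bullet Z_2\le\sum_{j=1}^2\Big(2\operatorname{tr}Z_j+\frac{2\tau}ke^TZ_je\Big)\le2+2\tau.$$

The $k$-sparse vector with entries $1/\sqrt k$ on the second block attains this value. Thus

$$v(\mathrm{PCA}(Q))=v(\mathrm{CDNN}(Q))=2+2\tau.$$

On the other hand, consider

$$X=\frac\tau{2bq^4}\,G\otimes J_b,$$

placed in the first block and extended by zeros. It satisfies $X\succeq0$, $\operatorname{tr}X=\tau/2<1$ and $e^T|X|e\le\tau bq^2=k$. Lemma 2.2(a) gives

$$v(\mathrm{SDP}(Q))\ge Q\bullet X=\frac{\tau q^4}{2m}\ge\frac{\tau q}2.$$

Consequently,

$$\frac{v(\mathrm{SDP}(Q))}{v(\mathrm{CDNN}(Q))}\ge\frac{\tau q}{4(1+\tau)}\ge\frac q8>\frac g{18}.$$

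The estimate for $\mathrm{DNN}(Q)$ follows from Theorem 2.3. □

We always have $g\le n^{1/4}$, and $k=\lfloor\sqrt n\rfloor$ attains this order. Hence the largest gain in dimension $n$ is $\Theta(n^{1/4})$. When $k\le\sqrt n$, (2.6) shows more: on the instances in (ii), the direct bound has the worst possible order of error, and complementarity removes that error entirely.

### 2.4. The limit for Gram matrices of low rank

Let $Q$ be the Gram matrix of $n$ unit vectors in $\mathbb R^m$. An upper bound on $v(\mathrm{PCA}(Q))$ is then the upper half of a restricted isometry estimate.

Kümmerle and Mixon [8] recently constructed explicit restricted isometries with sparsity $m^{2/3-o(1)}$. We claim no novelty for the existence of explicit matrices with bounded sparse eigenvalues at that scale. The next theorem concerns what the relaxations can certify. Its first assertion is the familiar square-root limitation, included for comparison; see [7] for related results on sample covariance matrices.

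**Theorem 2.6.** *Let $\kappa\ge1$. Let $Q\succeq0$ have unit diagonal, rank at most $m$, and order $n\ge10\kappa^2m$.*

(i) *If $v(\mathrm{SDP}(Q))\le\kappa$, then $k\le\kappa\sqrt m$.*

(ii) *If $v(\mathrm{CDNN}(Q))\le\kappa$, then $k\le7\kappa^{5/3}m^{2/3}$.*

*For each fixed $\kappa\ge4$, the order $m^{2/3}$ in* (ii) *is attained for infinitely many $m$.*

*Proof.* The orthogonal projector $P$ onto the range of $Q$ satisfies $Q\bullet P=n$, $\operatorname{tr}P\le m$ and $e^T|P|e\le n\sqrt m$. Lemma 2.2(a) gives $v(\mathrm{SDP}(Q))\ge\min\{n/m,k/\sqrt m\}$, which proves (i).

For (ii), take a principal submatrix $Q'$ of order $p=\lceil10\kappa^2m\rceil\le11\kappa^2m$. Now let $P$ be the orthogonal projector onto the range of $Q'$, and put $\pi_i=P_{ii}$. Then

$$0<\pi_i\le1,\qquad \sum_jP_{ij}^2=\pi_i,\qquad \sum_i\pi_i\le m,\qquad Q'\bullet P=p.$$

Set $\theta=(m/p^2)^{1/3}$. Obtain $R$ from $|P|$ by replacing the entries that are at most $\theta$ by zero. Its columns satisfy $\|R_i\|_2^2\le\pi_i$ and $\|R_i\|_1\le\pi_i/\theta$. Define

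$$\alpha_i=\Big(\frac{\sqrt{\pi_i}}2\Big)^{1/2},\qquad z^i=\alpha_ie_i+\frac{R_i}{2\alpha_i},\qquad Z=\theta J+\sum_iz^i(z^i)^T.$$

The cross terms in the last sum add up to $R$, and its other terms are nonnegative. Thus $Z\ge\theta J+R\ge|P|$, so $(P,Z)\in\mathcal K$. Moreover,

$$\|z^i\|_2^2\le2\sqrt{\pi_i},\qquad \|z^i\|_1^2\le\sqrt{\pi_i}+\pi_i^{3/2}/\theta^2.$$

Since $\sum_i\sqrt{\pi_i}\le\sqrt{mp}$, we obtain

$$\operatorname{tr}Z\le\theta p+2\sqrt{mp}\le3\sqrt{mp},$$

$$e^TZe\le\theta p^2+\sqrt{mp}+m/\theta^2\le3p(mp)^{1/3}.$$

Scale $(P,Z)$, extend it by zeros, and apply Lemma 2.2(b). This gives

$$v(\mathrm{CDNN}(Q))\ge\frac13\min\Big\{\sqrt{p/m},\ \frac k{(mp)^{1/3}}\Big\}.$$

As $\sqrt{p/m}>3\kappa$, the hypothesis forces $k\le3\kappa(mp)^{1/3}\le7\kappa^{5/3}m^{2/3}$.

Finally, take $Q=G$ from Lemma 2.5, with $q\ge10\kappa^2$ and $k=q^2>m^{2/3}$. Then $n/m>q$, and (2.2) and (2.7) give $v(\mathrm{CDNN}(G))\le4$. □

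## 3. Variable-splitting relaxations of QPL1(Q)

We now drop the Euclidean constraint and consider

$$\mathrm{QPL1}(Q):\quad\max\{x^TQx:\ \|x\|_1\le1\}.$$

Its doubly nonnegative bound [1], the tightest of those compared in [12], is

$$\mathrm{DNN_{L1}}(Q):\quad\max\{\widetilde Q\bullet Y:\ e^TYe=1,\ Y\succeq0,\ Y\ge0\}.$$

Let $\mathrm{CDNN_{L1}}(Q)$ be the relaxation of [13], obtained by using $e^TYe\le1$ and adding $Y_{i,n+i}=0$ for all $i$. It is shown in [13] that the two values agree when $Q$ has nonnegative diagonal. An example there gives the values $2.0487$ and $2.0186$.

The substitution in Lemma 2.1, with $k=1$, gives

$$v(\mathrm{DNN_{L1}}(Q))=\max\{Q\bullet X:\ (X,Z)\in\mathcal K,\ e^TZe\le1\}.\tag{3.1}$$

For $\mathrm{CDNN_{L1}}(Q)$, one adds the constraints $X_{ii}=Z_{ii}$.

We use two known results.

- For each prime power $q$, there is a generalized hexagon of order $(q,q)$. Its incidence graph is connected, bipartite and $(q+1)$-regular. It has $2(1+q+\dots+q^5)$ vertices, girth $12$, and second largest adjacency eigenvalue $\sqrt{3q}$ [2, Section 6.5].
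- The edges of every bipartite $(q+1)$-regular graph can be signed so that the signed adjacency matrix has spectral norm at most $2\sqrt q$ [10].

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for every $n\ge128$, some symmetric indefinite $Q$ of order $n$ satisfies*

$$v(\mathrm{DNN_{L1}}(Q))\ge c\,n^{2/5}\,v(\mathrm{CDNN_{L1}}(Q))>0.$$

*Proof.* Let $q$ be the largest power of two with $4q^5\le n$. The incidence graph above has $p$ vertices, where $2q^5\le p\le4q^5$. Let $W$ be its adjacency matrix, and let $F$ be a signing with $\|F\|\le2\sqrt q$. Put

$$Q=F-\sqrt{3q}\,I.$$

We work in dimension $p$, since padding $Q$ with zeros changes neither value.

Since $W\preceq\sqrt{3q}\,I+\frac{q+1}pJ$, every pair that is feasible for (3.1) and has equal diagonals satisfies

$$Q\bullet X\le W\bullet Z-\sqrt{3q}\operatorname{tr}Z\le\frac{q+1}p.$$

Thus

$$v(\mathrm{CDNN_{L1}}(Q))\le(q+1)/p.\tag{3.2}$$

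For the other relaxation we use signed radial test vectors, as in proofs of the Alon–Boppana bound [11]. Each ball of radius five induces a tree, with $n_0=1$ and $n_j=(q+1)q^{j-1}$ vertices at distance $j\ge1$ from its center.

For $0\le j\le5$, let $(F_j)_{uw}$ be the product of the signs along the shortest path from $u$ to $w$ if their distance is $j$, and zero otherwise. Then $F_0=I$, $F_1=F$, $F_2=F^2-(q+1)I$, and

$$F_{j+1}=FF_j-qF_{j-1}\qquad(2\le j\le4).$$

Hence $\|F_j\|/\sqrt{n_j}$ is bounded by an absolute constant. With $a_j=\sin((j+1)\pi/7)$, the matrix

$$R=\sum_{j=0}^5\frac{a_j}{\sqrt{n_j}}F_j$$

therefore satisfies $\|R\|\le c_1$ for an absolute constant $c_1$.

Each column $x$ of $R$ has $\|x\|_2^2=\sum_ja_j^2=7/2$. In $x^TFx$, the signs cancel on every edge of the corresponding tree. The vector $(a_0,\dots,a_5)$ is an eigenvector of the path on six vertices, with eigenvalue $2\cos(\pi/7)$. Thus

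$$x^TFx=2\sum_{j=0}^4a_ja_{j+1}\sqrt{\frac{n_{j+1}}{n_j}}\ge2\cos(\pi/7)\sqrt q\,\|x\|_2^2.$$

Since $\frac72\big(2\cos(\pi/7)-\sqrt3\big)>\frac15$, we have $x^TQx\ge\sqrt q/5$. In particular, $v(\mathrm{CDNN_{L1}}(Q))\ge v(\mathrm{QPL1}(Q))>0$. As $Q$ has negative diagonal, it is indefinite.

Set $X=RR^T$. Then $Q\bullet X\ge p\sqrt q/5$ and

$$e^T|X|e\le p\,(X\bullet X)^{1/2}\le c_1^2p^{3/2}.$$

The matrix $Z=|X|+\operatorname{Diag}(|X|e)$ is diagonally dominant. Hence $(X,Z)\in\mathcal K$, and $e^TZe=2e^T|X|e$. Scaling this pair in (3.1) gives

$$v(\mathrm{DNN_{L1}}(Q))\ge\frac1{10c_1^2}\sqrt{\frac qp}.$$

By (3.2), the ratio of the two values is at least

$$\frac{\sqrt{qp}}{10c_1^2(q+1)}\ge\frac{q^2}{15c_1^2}.$$

Since $q>(n/128)^{1/5}$, the theorem follows. □

## 4. Conclusion

For ℓ₁-constrained principal component analysis with $Q\succeq0$, variable splitting alone improves the direct SDP bound by at most $4/3$, and this constant is sharp. With complementarity, the largest improvement is of order $\min\{\sqrt k,\sqrt{n/k}\}$ for all integers $1\le k\le n$, and it occurs on instances where the strengthened relaxation is exact. For Gram matrices of sufficiently many unit vectors in $\mathbb R^m$, the strengthened bound can stay bounded up to sparsity of order $m^{2/3}$, but not beyond. For indefinite objectives over the ℓ₁ unit ball, the gain can be of order at least $n^{2/5}$, and we have not determined its exact order.
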